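# CONVEX DYNAMIC PROGRAMMING WITH NONNEGATIVE COSTS: HOW MANY LIMITS ARE NEEDED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With nonnegative costs, the limit of the dynamic programming algorithm can fall short of the optimal cost, and the usual remedy is a compactness assumption. We study finite-dimensional convex problems without compactness, closedness or coercivity. For a deterministic linear system in $R^n$ with arbitrary convex constraints and nonnegative convex costs, the algorithm, restarted from its own limit, yields the optimal cost after at most $n+1$ passages to the limit. This bound is attained for every $n$. For time-invariant systems with bounded additive disturbances, one passage suffices off the boundary of the set where the limit is finite, provided some admissible transition leads strictly inside that set. A companion result treats expected costs with unbounded disturbances, when the limit is finite and satisfies a moment condition. In the absence of such conditions, a fair coin added to a convex system in $R^5$ can make every countable number of steps insufficient.

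## 1. Introduction

Consider the problem of minimizing $\sum_{t\ge 0}\alpha^t g(x_t,u_t)$ subject to

$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in R^n, \tag{1}$$

where $\alpha>0$ and $g$ is convex with values in $[0,\infty]$. Constraints are expressed by the value $\infty$. The dynamic programming (D.P.) algorithm starts from $J^0=0$ and generates $J^{k+1}=T(J^k)$, where

$$T(J)(x)=\inf_u\{g(x,u)+\alpha J(Ax+Bu)\}.$$

The iterates increase to a limit, which we denote by $J^\omega$. One would like this limit to be the optimal cost $J^*$.

Strauch [11] found that with nonnegative costs the two may differ. In his theory of monotone mappings, Bertsekas [1] showed that equality amounts to interchanging a projection with an intersection, and he justified the interchange under a compactness assumption. His introductory example is of the form (1): the system is $x_{t+1}=2x_t+u_t$, the constraints are $x_t\ge0$, $u_t>0$, and the cost is $x_t$. Here $J^\omega(0)=0$ and $J^*(0)=\infty$. Thus convexity alone does not give convergence. In this example, however, one more application of $T$ to $J^\omega$ produces $J^*$. This suggests restarting the algorithm from its limit and asking how often that must be done.

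Our results are the following.

1. For time-invariant convex problems with bounded additive disturbances, suppose that one admissible transition takes the closed set of possible successors into the interior of $\{J^\omega<\infty\}$. Then $J^\omega=J^*$ off the boundary of that set. Expected, worst-case and exponential costs are covered. For expected costs the disturbances may be unbounded, provided $J^\omega$ is finite and satisfies a moment condition (Proposition 1).
2. For every deterministic convex problem in $R^n$, time-varying or not, $n+1$ passages to the limit give $J^*$ at every state (Proposition 2). The bound is sharp, even for a quadratic cost with closed second-order cone constraints (Proposition 3).
3. With disturbances there is no unconditional countable bound, already in $R^5$ (Proposition 4).

Earlier convergence theorems use other hypotheses. Compactness conditions appear in [1], [10] and, for reachability, in [2]. Grinold [6] treats convex programs under conditions that also yield convergent subsequences of finite-horizon solutions. Recent work uses detectability [5] or a semilinear structure [7]. Other results start the algorithm above $J^*$ [3], [13], or impose tail conditions on $J^*$ [12]. Transfinite continuation of the algorithm is due, in this setting, to Maitra and Sudderth [8], who showed that in Borel models it reaches $J^*$ by the first uncountable ordinal. We know of no published bound in terms of the dimension of a convex problem.

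In our setting minimizing sequences may escape to infinity, and optimal policies need not exist. The proof follows the subspaces along which the escape occurs. Except at no more than $n$ times, the effect of an unbounded decision can be reproduced by later decisions, so the unbounded part can be postponed. The dimension count resembles the one for reachable subspaces of a linear system, or the Mittag-Leffler condition for inverse limits. The restriction to affine hulls in § 5 borrows the idea of facial reduction from Borwein and Wolkowicz [4].

## 2. Notation and assumptions

1. For $t=0,1,\dots$, $E_t$ is a Euclidean space of dimension at most $n$, and $c_t:E_t\times E_{t+1}\to[0,\infty]$ is convex. No semicontinuity is assumed.
2. $W_t$ is a nonempty subset of $E_{t+1}$, and $\rho_t$ assigns a value in $[0,\infty]$ to each function $m:W_t\to[0,\infty]$.
3. The problem is *time-invariant* if these data do not depend on $t$. It is *deterministic* if $W_t=\{0\}$ and $\rho_t(m)=\alpha m(0)$.
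4. We write $\operatorname{dom}f=\{f<\infty\}$, and int, ri, cl, aff for interior, relative interior, closure and affine hull. A set is *bounded modulo* a subspace $V$ if $\operatorname{dist}(\cdot,V)$ is bounded on it.
5. $\omega$ is the first infinite ordinal, and $\omega j$ is the sum of $j$ copies of $\omega$.

The following is assumed throughout.

**Assumption R.** There is $\alpha>0$ such that, for every $t$:

- (a) $\rho_t$ is monotone and convex, and $\rho_t(0)=0$;
- (b) $m_k\uparrow m$ implies $\rho_t(m_k)\uparrow\rho_t(m)$;
- (c) $\rho_t(m+r)\le\rho_t(m)+\alpha r$ for constants $r\ge0$;
- (d) $\rho_t(1_O)>0$ for every nonempty relatively open $O\subset W_t$.

We use three standard facts [9, §§ 6, 8, 10]. A nonnegative convex function is continuous on the interior of its domain. A nonempty convex set $C$ has $\operatorname{ri}C\neq\emptyset$, and the open segment from a point of $\operatorname{ri}C$ to a point of $\operatorname{cl}C$ lies in $\operatorname{ri}C$. An unbounded convex set contains a half-line issuing from each of its relative interior points.

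## 3. Problem formulation

The states are the pairs $(t,x)$ with $x\in E_t$. The controller selects $y\in E_{t+1}$, pays $c_t(x,y)$, and is moved to $y+w$ for some $w\in W_t$. For a nonnegative function $J=(J_t)$ of the state, set

$$H((t,x),y,J)=c_t(x,y)+\rho_t\big(J_{t+1}(y+\cdot)\big),\qquad T(J)_t(x)=\inf_yH((t,x),y,J). \tag{2}$$

If $\mu$ selects a $y$ at each state, $T_\mu$ is obtained by using that $y$ in place of the infimum. The optimal cost is

$$J^*=\inf_{\mu_0,\mu_1,\dots}\ \lim_{N\to\infty}(T_{\mu_0}\cdots T_{\mu_N})(0).$$

Assumption R implies monotonicity and Assumptions I, I.1, I.2 of [1], with initial function $0$ (functions of either sign are replaced by their positive parts). Hence [1, Prop. 5] gives

$$T(J^*)=J^*,\qquad\text{and}\qquad J\ge0,\ \ T(J)\le J\ \Longrightarrow\ J^*\le J. \tag{3}$$

Define $J^0=0$, $J^{\xi+1}=T(J^\xi)$, and $J^\xi=\sup_{\eta<\xi}J^\eta$ for limit ordinals $\xi$. By induction, each $J^\xi_t$ is convex, the family is nondecreasing in $\xi$, and $J^\xi\le J^*$. The function $J^{\omega j}$ is the result of $j$ passages to the limit. We put

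$$D_t=\operatorname{dom}J^\omega_t,\qquad G^k_t(y)=\rho_t\big(J^k_{t+1}(y+\cdot)\big).$$

The functions $G^k_t$ are convex and nondecreasing in $k$.

A system $x_{t+1}=Ax_t+Bu_t+w_t$ with convex cost $g(x,u)\ge0$ is put in the form (2) by taking

$$c(x,y)=\inf\{g(x,u)\mid Ax+Bu=y\}.$$

This leaves $T$ unchanged, and therefore by (3) it leaves $J^*$ unchanged. Assumption R holds in the following cases.

1. *Deterministic control.*
2. *Stochastic control:* $\rho(m)=\alpha E\{m(w)\}$, with $W$ the support of the distribution. The outer integral is used if $m$ is not measurable.
3. *Minimax control:* $\rho(m)=\alpha\sup_Wm$.
4. *Exponential cost:* $\rho(m)=\log E\{e^{m(w)}\}$, with $W$ the support. Here $J^*$ is the logarithm of the optimal cost.

## 4. Results under Assumptions Q or M

In this section one of the following will hold.

**Assumption Q** (Qualification). For each $t$, the set $W_t$ is bounded and there is a pair $(a_t,b_t)$ with

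$$c_t(a_t,b_t)<\infty,\qquad b_t+\operatorname{cl}W_t\subset\operatorname{int}D_{t+1}.$$

**Assumption M** (Moments). For each $t$, $\rho_t$ is as in case 2 above, $J^\omega_t$ is real-valued, and $E\{J^\omega_{t+1}(\lambda w)\}<\infty$ for all $\lambda>0$.

**PROPOSITION 1.** *Let Q or M hold. Then $J^\omega_t=J^*_t$ on $\operatorname{int}D_t$ for all sufficiently large $t$. If the problem is time-invariant, this holds for all $t$.*

Since $J^\omega\le J^*$, the assumptions can be checked on any upper bound for $J^*$, such as the cost of a known policy.

**COROLLARY 1.1.** *Let the problem be time-invariant.*

(a) *Under Q, $J^k\to J^*$ at every point not on the boundary of $\operatorname{dom}J^*$, uniformly on compact subsets of its interior.*

(b) *If $W$ is bounded and $J^\omega$ is real-valued, then $J^\omega=J^*$.*

(c) *In the stochastic case, if $w$ has moments of all orders and $J^\omega$ is bounded by a polynomial, then $J^\omega=J^*$.*

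*Proof.* In (a) we have $\operatorname{int}D\subset\operatorname{dom}J^*\subset D$, so $D$ and $\operatorname{dom}J^*$ have the same boundary. Outside $D$ both functions are infinite. Uniformity follows from Dini's theorem. In (b) Assumption Q holds, and in (c) Assumption M holds. Q.E.D.

The proof of Proposition 1 requires several lemmas. For a nonempty convex set $C$, let

$$L(C)=\{e\mid \lambda e\in C-C\text{ for all real }\lambda\}.$$

**LEMMA 1.** *$L(C)$ is a subspace, $C$ is bounded modulo $L(C)$, and $C$ contains a translate of every bounded subset of $L(C)$.*

*Proof.* The set $L=L(C)$ is closed under scalar multiplication, and it is closed under addition because $C-C$ is convex.

The orthogonal projection of $C-C$ on $L^\perp$ is convex and symmetric. If it is unbounded, it contains all multiples of some nonzero $e\in L^\perp$. For each $\lambda$ there is then $\ell\in L$ with $2\lambda e+\ell\in C-C$. Averaging with $-\ell\in C-C$ gives $\lambda e\in C-C$. So $e\in L$, a contradiction.

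Finally, let $e_1,\dots,e_p$ be a basis of $L$, the case $p=0$ being trivial. For each $\lambda$ the set $C$ contains segments $[z_i,z_i+\lambda e_i]$. It therefore contains their average, a parallelotope with edges $\lambda e_i/p$. Q.E.D.

**LEMMA 2.** *Let $W'\subset W_t$ be nonempty and bounded, and let $r,\eta>0$. There is $r_1$ such that, whenever $\rho_t(m)\le r$, every point of $\operatorname{cl}W'$ is within $\eta$ of some $w\in W_t$ with $m(w)\le r_1$.*

*Proof.* Cover $\operatorname{cl}W'$ by finitely many open balls of radius $\eta/2$ centered in $W'$, and let $O_i$ be their intersections with $W_t$. If $m>r_1\ge1$ on $O_i$, then $\rho_t(m)\ge r_1\rho_t(1_{O_i})$ by R(a). By R(d) this exceeds $r$ when $r_1$ is large. Q.E.D.

**Directions of escape.** From now on $t\ge1$. Under M, choose any pair $(a_t,b_t)$ with $c_t(a_t,b_t)<\infty$.

Under either assumption we may suppose that $a_t\in\operatorname{int}D_t$. This is clear under M. Under Q, the function $J^\omega_{t+1}$ is bounded on $b_t+\operatorname{cl}W_t$, so $a_t\in D_t$. The interior of $D_t$ is nonempty by Q at time $t-1$. It suffices to move $(a_t,b_t)$ slightly toward a pair $(x,y)\in\operatorname{dom}c_t$ with $x\in\operatorname{int}D_t$.

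Under Q, fix $\delta_t>0$ such that the closed $\delta_t$-neighborhood $Z_t$ of $b_t+\operatorname{cl}W_t$ lies in $\operatorname{int}D_{t+1}$. For $w\in W_t$ and $m\ge0$ define

$$\begin{aligned}
\Lambda_t(w)&=1+\max_{Z_t}J^\omega_{t+1}, & \|m\|&=\sup_{W_t}m &&\text{under Q},\\
\Lambda_t(w)&=1+J^\omega_{t+1}(b_t)+J^\omega_{t+1}(b_t+2w), & \|m\|&=E\{m(w)\} &&\text{under M}.
\end{aligned}$$

In both cases

$$\|\Lambda_t\|<\infty,\qquad \rho_t(m+m')\le\rho_t(m)+\alpha\|m'\|. \tag{4}$$

For a subspace $V\subset E_t$, let $S^k_t(V)$ be the set of $y\in E_{t+1}$ such that

$$c_t(x,y)\le c_t(a_t,b_t)+1\ \text{ for some }x\in a_t+V,\qquad J^k_{t+1}(y+w)\le\Lambda_t(w)\ \text{ for all }w\in W_t.$$

These sets are convex, contain $b_t$, decrease with $k$, and increase with $V$. Hence

$$F_t(V)=\bigcap_kL\big(S^k_t(V)\big)$$

is a subspace of $E_{t+1}$ that increases with $V$. It equals $L(S^k_t(V))$ for all large $k$.

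**LEMMA 3.** *Given $t$, $V$ and $r>0$, there is $r'$ such that for all sufficiently large $k$,*

$$\operatorname{dist}(x,V)\le r,\quad c_t(x,y)+G^k_t(y)\le r\quad\Longrightarrow\quad\operatorname{dist}(y,F_t(V))\le r'.$$

*Proof.* We omit time subscripts. Fix $p$ with $L(S^p(V))=F(V)$, let $k\ge p$, and put $\varphi(x,y)=c(x,y)+G^p(y)$. The constants below do not depend on $x,y,k$.

Take a simplex in $D_t$ with $a$ in its interior. For each vertex $x_i$ choose $y_i$ with $\varphi(x_i,y_i)<\infty$. Let $x^\perp$ be the projection of $x$ on $V^\perp$. For a small constant $\beta>0$, the point $x'=(a-\beta x^\perp)/(1-\beta)$ is a convex combination of the $x_i$. Let $y'$ be the same combination of the $y_i$. Then

$$(x'',y'')=(1-\beta)(x',y')+\beta(x,y)$$

satisfies $x''\in a+V$, and $\varphi(x'',y'')$ is bounded by a constant.

We claim that for a small constant $\gamma>0$,

$$b+\gamma(y''-b)\in S^p(V). \tag{5}$$

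The condition on $c$ follows from convexity. It remains to check the condition on $J^p$.

Under Q, Lemma 2 gives for each $w\in W$ a point $w'\in W$ with $|w-w'|\le\delta$ and $J^p(y''+w')\le r_1$. We have $b+2w-w'\in Z$ and

$$\tfrac12(y''+b)+w=\tfrac12(y''+w')+\tfrac12(b+2w-w').$$

So $J^p(\frac12(y''+b)+w)$ is bounded by a constant. Since $J^p(b+w)\le\Lambda(w)-1$, convexity gives (5).

Under M, Lemma 2 gives a point $w'$ in a fixed bounded set with $J^p(y''+w')\le r_1$. Write

$$b+\gamma(y''-b)+w=\gamma(y''+w')+\tfrac12(b+2w)+\big(\tfrac12-\gamma\big)\Big(b-\frac{\gamma w'}{\frac12-\gamma}\Big).$$

For small $\gamma$, the value of $J^p$ at this point is at most $\frac12+\frac12J^\omega(b+2w)+\frac12(J^\omega(b)+1)\le\Lambda(w)$. So (5) holds again.

By Lemma 1, $S^p(V)$ is bounded modulo $F(V)$. Since $y'$ is bounded, (5) proves the result. Q.E.D.

**Postponing an unbounded decision.** Given subspaces $V'\subset V$ of $E_t$, define

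$$\hat J_t(x)=\sup_{l<\omega}\ \inf_{e\in V'}J^l_t(x+e).$$

This function is convex and at most $J^\omega_t$, and it equals $J^\omega_t$ if $V'=\{0\}$.

Call $(V,V')$ *reducible at $t$* if there is a constant $\Gamma\ge0$ with the following property. For every $r>0$ and $\theta\in(0,1)$, and for all sufficiently large $k$,

$$\hat J_t\big((1-\theta)x+\theta a_t\big)\le J^k_t(x)+\Gamma\theta\quad\text{whenever }\operatorname{dist}(x,V)\le r,\ \ J^k_t(x)\le r. \tag{6}$$

The point of (6) is that $x$ may be arbitrarily large in the directions of $V$.

**LEMMA 4.** *Every pair $(V,V)$ is reducible.*

*Proof.* Let $x^\perp$ be the projection of $x$ on $V^\perp$. The sets

$$P_k=\{(x^\perp,\lambda)\mid |x^\perp|\le r,\ J^k_t(x)\le\lambda\le r\}$$

are bounded and decreasing. By compactness of their closures, given $\eta>0$ and $k$ large, every point of $P_k$ is within $\eta$ of every $P_l$. So for $x$ as in (6) and any $l$, there is $x'$ with $|(x-x')^\perp|\le\eta$ and $J^l_t(x')\le J^k_t(x)+\eta$.

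Modulo $V$, the point $(1-\theta)x+\theta a_t$ equals $(1-\theta)x'+\theta a'$ for some $a'$ with $|a'-a_t|\le\eta/\theta$. Choose $\eta\le\theta$ so small that $J^\omega_t(a')\le J^\omega_t(a_t)+1$ for all such $a'$. Convexity of $J^l_t$ gives (6) with $\Gamma=J^\omega_t(a_t)+2$. Q.E.D.

**LEMMA 5.** *Let $(V,V')$ be reducible at $t+1$. There is a constant $\Gamma'$ such that, for every $r>0$ and $\theta\in(0,1)$, some function $\varepsilon\ge0$ on $W_t$ with $\|\varepsilon\|\le\Gamma'\theta$ has the following property for all sufficiently large $k$. If*

$$\operatorname{dist}(y,V)\le r,\qquad G^k_t(y)\le r,\qquad \hat y=(1-\theta)y+\theta b_t,$$

*then $\hat y+\operatorname{cl}W_t\subset\operatorname{int}\operatorname{dom}\hat J_{t+1}$, and for each $l$ there is a bounded family $\{e_w\}\subset V'$ with*

$$J^l_{t+1}(\hat y+w+e_w)\le J^k_{t+1}(y+w)+\varepsilon(w)\qquad\forall w\in W_t. \tag{7}$$

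*Proof.* We omit time subscripts, except on $a_{t+1}$. We begin with two observations.

First, fix $\beta\in(0,1)$ and put

$$z'=\frac{z-\beta a_{t+1}}{1-\beta},\qquad\chi(z)=\Gamma+1+J^\omega(z').$$

With $\kappa=1-\theta+\theta\beta$ and $\theta'=\theta\beta/\kappa$, we have

$$(1-\theta)x+\theta z=\kappa\big[(1-\theta')x+\theta'a_{t+1}\big]+(1-\kappa)z'.$$

Apply (6) with $\theta'$. Given bounds on $\operatorname{dist}(x,V)$ and $J^k(x)$, for $k$ large and any $l$ there is $e\in V'$, independent of $z$, such that

$$J^l\big((1-\theta)x+\theta z+e\big)\le J^k(x)+\theta\chi(z)\qquad\forall z. \tag{8}$$

In particular, the right side bounds $\hat J((1-\theta)x+\theta z)$.

Second, let $K$ be a compact subset of $\operatorname{int}\operatorname{dom}\hat J$. For each $l$ there is a bounded family $\{e(p)\}\subset V'$ with

$$J^l(p+e(p))\le\hat J(p)+\theta\qquad\forall p\in K. \tag{9}$$

To see this, cover $K$ by finitely many simplices on each of which $\hat J$ varies by at most $\theta/2$. Choose $e$ at the vertices with error at most $\theta/2$, and interpolate affinely within each simplex.

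*Under Q.* Take $\beta$ so small that $\chi$ is bounded on $Z$, say by $\Gamma_1$. Apply Lemma 2 with $W'=W$ and $\eta=\theta\delta/2$. Call $w\in W$ good if $J^k(y+w)\le r_1$. For good $w$ and $|h|\le\theta\delta$, use (8) with $x=y+w$ and $z=b+w+h/\theta\in Z$. This gives

$$\hat J(\hat y+w+h)\le J^k(y+w)+\Gamma_1\theta\le r_1+\Gamma_1\theta.$$

These points cover a neighborhood of $\hat y+\operatorname{cl}W$, which proves the inclusion. Moreover

$$\hat J(\hat y+w)\le J^k(y+w)+\Gamma_1\theta\qquad\forall w\in W,$$

because $J^k(y+w)>r_1$ when $w$ is not good. Now (9) gives (7) with $\varepsilon=(\Gamma_1+1)\theta$.

*Under M.* The inclusion is trivial. Take $\beta=\frac12$. By Lemma 2 there is $w'$ in a fixed bounded set with $J^k(y+w')\le r_1$. Use (8) with $x=y+w'$ and $z=b+w'+(w-w')/\theta$. Here $z'$ differs from $2w/\theta$ by a bounded vector. So by convexity of $J^\omega$, for each $l$ there is a single $e\in V'$ with

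$$J^l(\hat y+w+e)\le\psi(w):=r_2+J^\omega(4w/\theta)\qquad\forall w, \tag{10}$$

where $r_2$ does not depend on $y,k,l$.

By M we can choose $r_3$ with $E\{\psi(w)1_{|w|>r_3}\}\le\theta$. For $w\in W$ with $|w|\le r_3$, and $k$ large,

$$\hat J(\hat y+w)\le J^k(y+w)+\theta\chi(b+w).$$

This follows from (8) if $J^k(y+w)\le\max_{|v|\le r_3}\psi(v)$, and from (10) otherwise. Choose $e_w$ by (9) when $|w|\le r_3$, and put $e_w=e$ when $|w|>r_3$. Then (7) holds with

$$\varepsilon(w)=\theta\big(\chi(b+w)+1\big)+\psi(w)1_{|w|>r_3}.$$

We may take $\Gamma'=E\{\chi(b+w)\}+2$, which is finite by M and convexity. Q.E.D.

**LEMMA 6.** *Let $V'\subset V\subset E_t$. If $(F_t(V),F_t(V'))$ is reducible at $t+1$, then $(V,V')$ is reducible at $t$.*

*Proof.* Fix $r$ and $\theta$. Let $\operatorname{dist}(x,V)\le r$ and $J^{k+1}_t(x)\le r$. Choose $y$ with

$$c_t(x,y)+G^k_t(y)\le J^{k+1}_t(x)+\theta, \tag{11}$$

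and put $(\hat x,\hat y)=(1-\theta)(x,y)+\theta(a_t,b_t)$. By Lemma 3, for large $k$ the distance from $y$ to $F_t(V)$ has a bound independent of $x$ and $k$. So Lemma 5 applies for all $k$ beyond a threshold independent of $x$.

Fix such a $k$ and any $l$. Let $\{e_w\}\subset F_t(V')$ be the bounded family in (7), and put $\lambda=(1-\theta)/\theta$. Since $F_t(V')\subset L(S^l_t(V'))$, Lemma 1 gives a point $b'$ with

$$b'\in S^l_t(V'),\qquad b'-\lambda e_w\in S^l_t(V')\quad\forall w\in W_t.$$

Choose $a'\in a_t+V'$ with $c_t(a',b')\le c_t(a_t,b_t)+1$, and set

$$(x^\dagger,y^\dagger)=(1-\theta)(\hat x,\hat y)+\theta(a',b').$$

Then $c_t(x^\dagger,y^\dagger)\le c_t(x,y)+\theta(2c_t(a_t,b_t)+1)$. Also

$$y^\dagger+w=(1-\theta)(\hat y+w+e_w)+\theta(b'-\lambda e_w+w),$$

and therefore

$$J^l_{t+1}(y^\dagger+w)\le J^k_{t+1}(y+w)+\varepsilon(w)+\theta\Lambda_t(w).$$

By (4) and (11),

$$J^{l+1}_t(x^\dagger)\le J^{k+1}_t(x)+\Gamma\theta,\qquad \Gamma=2+2c_t(a_t,b_t)+\alpha(\Gamma'+\|\Lambda_t\|).$$

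Modulo $V'$, the point $x^\dagger$ equals $(1-\bar\theta)x+\bar\theta a_t$, where $\bar\theta=1-(1-\theta)^2\ge\theta$. Since $l$ is arbitrary and $\bar\theta$ ranges over $(0,1)$, this proves (6). Q.E.D.

*Proof of Proposition 1.* For $1\le s\le t$ define subspaces of $E_t$ by

$$V_{s,s}=\{0\},\qquad V_{s,t+1}=F_t(V_{s,t}).$$

Since each $F_t$ is monotone,

$$V_{1,t}\supset V_{2,t}\supset\cdots\supset V_{t,t}. \tag{12}$$

Call $s$ *regular* if $V_{s,N}=V_{s+1,N}$ for some $N>s$. At most $n$ times fail to be regular, since otherwise (12) would contain $n+1$ strict inclusions for large $t$.

Let $s$ be regular. By Lemma 4, $(V_{s,N},V_{s+1,N})$ is reducible at $N$. Repeated use of Lemma 6 shows that $(F_s(\{0\}),\{0\})$ is reducible at $s+1$. For this pair, $\hat J_{s+1}=J^\omega_{s+1}$.

Let $J^\circ_t$ equal $J^\omega_t$ on $\operatorname{int}D_t$ and $\infty$ elsewhere. Given $x\in D_s$ and $\theta\in(0,1)$, take $k$ large and choose $y$ as in (11) with $t=s$. Lemmas 3 and 5 apply, and all $e_w$ are zero. The inclusion in Lemma 5, together with (7) as $l\to\infty$, gives

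$$J^\circ_{s+1}(\hat y+w)\le J^k_{s+1}(y+w)+\varepsilon(w)\qquad\forall w\in W_s.$$

Consequently

$$T(J^\circ)_s\big((1-\theta)x+\theta a_s\big)\le J^\omega_s(x)+\theta\big(1+c_s(a_s,b_s)+\alpha\Gamma'\big).$$

For $z\in\operatorname{int}D_s$, apply this with $x=(z-\theta a_s)/(1-\theta)$ and let $\theta\downarrow0$. Since $J^\omega_s$ is continuous at $z$, we obtain $T(J^\circ)_s\le J^\circ_s$.

Choose $s_0$ such that every $s\ge s_0$ is regular. Let $J_t=J^\circ_t$ for $t\ge s_0$, and $J_t=\infty$ for $t<s_0$. Then $T(J)\le J$, so $J^*\le J$ by (3). As $J^\omega\le J^*$, the first assertion follows. In the time-invariant case $J^\omega_t$ and $J^*_t$ do not depend on $t$, which gives the second. Q.E.D.

The following examples show the role of the restrictions in Proposition 1. In all of them $\alpha=1$, and the first three are deterministic.

*Counterexample 1 (the boundary).* Let $n=1$, with $c(x,y)=0$ if $|x|\le1$ and $y>2x$, and $c=\infty$ otherwise. Then $D=[-1,0]$, and Q holds with $a=b=-\frac12$. However, $J^\omega(0)=0$ and $J^*(0)=\infty$.

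*Counterexample 2 (the qualification).* Let $n=2$, with $c(x,y)=0$ if $0\le x_1\le1$, $y_2=0$ and $y_1>2x_1-x_2$, and $c=\infty$ otherwise. Then $J^\omega=0$ on the set $\{0\le x_1\le1,\ x_2\ge2x_1\}$, which has interior points. Yet $J^*\equiv\infty$, because after two steps the first coordinate is positive and more than doubles at each further step.

*Counterexample 3 (early times).* Let the state be $(z,v)\in R^2$. At time $0$ it may move at no cost to $(z,v')$, for any $v'$. Afterwards it moves to $(z',v/2)$, for any $z'$, at cost $|z-z'|+(z-v)^+$. The function $J^*$ is real-valued, so Q holds. A large $v'$ gives $J^k_0=0$ for every $k$. But $J^*_0(1,0)\ge1$, since the cost is infinite if $z$ stays above a positive constant.

*Counterexample 4 (random coefficients).* Let the state be $(z,v,s)$, the control $(u,d)$, and the cost $|d|+(z-v)^+$. The next state is $(2(z-d),v,0)$ or $(s,u,0)$, each with probability $\frac12$. The policy $d=z$, $u=0$ has finite cost everywhere. The controls $d=0$, $u=2^k$ give $J^k(0,0,1)=0$.

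Starting from $(1,v,0)$, along repetitions of the first outcome we have $2^{-t}z_t=1-\sum_{i<t}2^{-i}d_i$. The expected cost is therefore infinite unless $\sum 2^{-i}|d_i|\ge1$. Hence $J^*(0,0,1)\ge\frac12$. So Corollary 1.1(b) does not extend from additive disturbances to random system matrices.

## 5. Results without a qualification

For deterministic problems, every failure of convergence is repaired by at most $n$ restarts.

**PROPOSITION 2.** *If the problem is deterministic, then $J^{\omega(n+1)}=J^*$.*

*Proof.* Replacing $c_t$ by $\alpha^tc_t$, we may assume $\alpha=1$. For $s<t$, let $c_{s,t}(x,y)$ be the infimum of the costs of paths from $x$ at time $s$ to $y$ at time $t$. This function is convex, and

$$J^{\xi+(t-s)}_s(x)=\inf_y\{c_{s,t}(x,y)+J^\xi_t(y)\}. \tag{13}$$

The same relation holds with $J^*$ on both sides.

It suffices to consider a state $x_0$ at time $0$ with $\lambda:=J^{\omega(n+1)}_0(x_0)<\infty$, and to prove $J^*_0(x_0)\le\lambda$. For $t\ge1$ and $\xi<\omega(n+1)$, put

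$$A^\xi_t=\{x\mid c_{0,t}(x_0,x)+J^\xi_t(x)<\infty\}.$$

These sets are convex and decrease with $\xi$. They are nonempty by (13), since $\xi+t<\omega(n+1)$.

For $j=0,\dots,n$, the affine hull of $A^{\omega j+k}_t$ is the same for all large $k$. Denote it by $M^j_t$. Then $M^0_t\supset\cdots\supset M^n_t$, so either two consecutive members are equal or the last is a point. Hence there are an index $j$ and times $0<t_0<t_1<\cdots$ for which one of the following holds:

- (i) $j<n$ and $M^j_{t_i}=M^{j+1}_{t_i}$ for all $i$;
- (ii) $j=n$ and $M^n_{t_i}$ is a single point for all $i$.

Define a *reduced problem*. Its $i$th state space is $\tilde E_i=M^j_{t_i}$, with any choice of origin. Its $i$th cost is the restriction of $c_{t_i,t_{i+1}}$ to $\tilde E_i\times\tilde E_{i+1}$. We mark its iterates and its optimal cost with a tilde. A trajectory of the reduced problem can be filled in to one of the original problem with arbitrarily small total extra cost. Thus

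$$J^*_{t_i}\le\tilde J^*_i\quad\text{on }\tilde E_i. \tag{14}$$

We claim that for all $i$ and $k$, and all sufficiently large integers $m$,

$$A^{\omega j+m}_{t_i}\subset\tilde E_i,\qquad \tilde J^k_i\le J^{\omega j+m}_{t_i}\quad\text{on }A^{\omega j+m}_{t_i}. \tag{15}$$

For $k=0$ this is the definition of $\tilde E_i$. Suppose that $m'$ works for $(i+1,k)$. Take $m\ge m'+t_{i+1}-t_i$ large enough for the inclusion in (15), and let $x\in A^{\omega j+m}_{t_i}$. By (13),

$$J^{\omega j+m}_{t_i}(x)\ge\inf_y\big\{c_{t_i,t_{i+1}}(x,y)+J^{\omega j+m'}_{t_{i+1}}(y)\big\}.$$

Every $y$ giving a finite sum belongs to $A^{\omega j+m'}_{t_{i+1}}$. By the induction hypothesis, the right side is therefore at least $\tilde J^{k+1}_i(x)$. This proves (15).

*Case* (ii). The reduced problem has only one trajectory $z_0,z_1,\dots$, so $\tilde J^k_0(z_0)\uparrow\tilde J^*_0(z_0)$. For each $k$ and large $m$, (15) and (13) give

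$$c_{0,t_0}(x_0,z_0)+\tilde J^k_0(z_0)\le J^{\omega n+m+t_0}_0(x_0)\le\lambda.$$

Let $k\to\infty$ and use (14) to get $J^*_0(x_0)\le\lambda$.

*Case* (i). Put $\xi=\omega(j+1)$ and $A_i=A^\xi_{t_i}$. Since

$$M^{j+1}_{t_i}\subset\operatorname{aff}A_i\subset M^j_{t_i},$$

we have $\operatorname{aff}A_i=\tilde E_i$. By (15), $\tilde J^\omega_i\le J^\xi_{t_i}$ on $A_i$. Hence $\operatorname{ri}A_i$ lies in the interior, taken in $\tilde E_i$, of $\operatorname{dom}\tilde J^\omega_i$.

Take $b_i\in\operatorname{ri}A_{i+1}$. Some path of finite cost leads from $x_0$ to $b_i$. Let $a_i$ be its state at time $t_i$. By (13), $a_i\in A_i\subset\tilde E_i$. The pairs $(a_i,b_i)$ show that the reduced problem satisfies Assumption Q.

By Proposition 1 and (14), for some $i$,

$$J^*_{t_i}\le\tilde J^*_i=\tilde J^\omega_i\le J^\xi_{t_i}\quad\text{on }\operatorname{ri}A_i.$$

A convex function has the same infimum over its domain as over the relative interior of its domain. Therefore

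$$J^*_0(x_0)\le\inf_{x\in\operatorname{ri}A_i}\{c_{0,t_i}(x_0,x)+J^\xi_{t_i}(x)\}=J^{\xi+t_i}_0(x_0)\le\lambda.\qquad\text{Q.E.D.}$$

When $c$ takes only the values $0$ and $\infty$, this is a result on infinite-time reachability. For the system (1) under arbitrary convex constraints, the backward recursion of feasible sets reaches the largest controlled invariant set after at most $n+1$ infinite intersections.

A lexicographic version of the example in [1] shows that the bound cannot be lowered.

**PROPOSITION 3.** *For each $n\ge1$ there is a time-invariant deterministic problem on $R^n$ with $J^\xi\ne J^*$ for all $\xi<\omega(n+1)$. It can be given the form (1), with a convex quadratic cost and closed linear and second-order cone constraints.*

*Proof.* Let $\alpha=1$. Write $u\succ0$ if $u\neq 0$ and the first nonzero coordinate of $u$ is positive. For $x\in[0,1]^n$, let $c(x,y)=0$ if $y-2x\succ0$, and $c(x,y)=1$ if $y=2x$. Let $c=\infty$ in all other cases. This function is convex.

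For $j=0,\dots,n$, put

$$X_j=\{x\in[0,1]^n\mid x_1=\cdots=x_j=0\},$$

and let $I_j$ be $0$ on $X_j$ and $\infty$ elsewhere. Then $J^1=I_0$.

Suppose $J^\xi=I_{j-1}$. If $J^{\xi+k}(x)<\infty$, then $x\in[0,1]^n$ and $2^kx$ is lexicographically at most some point of $X_{j-1}$. Hence $x\in X_{j-1}$ and $x_j\le2^{-k}$. Conversely, from any $x\in X_j$, the path through $3^{i-k}e_j$, $i=1,\dots,k$, has cost zero, where $e_j$ is the $j$th unit vector. So $J^{\xi+\omega}=I_j$.

It follows that $J^{\omega n}=I_n$. A path of finite cost that ends at $0$ is identically $0$. Thus $J^{\omega n+k}(0)=k$ for every $k$, and $J^*(0)=\infty$.

For the last assertion, take the system $y=2x+u$ with control $(u,r,v)\in R^{3n}$ and cost $(1-r_n)^2$. With $r_0=0$ and $s_i=u_i+r_{i-1}$, impose

$$x\in[0,1]^n,\qquad s_i\ge0,\qquad v_i\ge0,\qquad r_i^2\le v_i(s_1+\cdots+s_i),\quad i=1,\dots,n.$$

If $u_1=\cdots=u_i=0$, then $r_1=\cdots=r_i=0$. So $u=0$ costs $1$, and the first nonzero coordinate $u_i$ of any other feasible $u$ is positive. In that case $r_i,\dots,r_{n-1}$ may be taken as large as needed, and $r_n=1$ is allowed. Minimizing over $(r,v)$ therefore gives $c$. Q.E.D.

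Proposition 2 has no counterpart for systems with disturbances.

**PROPOSITION 4.** *There is a time-invariant convex problem on $R^5$, with an additive disturbance taking two equally likely values, such that $J^\xi\ne J^*$ for every countable ordinal $\xi$.*

*Proof.* For each countable ordinal $\beta\ge1$, choose ordinals $\beta_0\le\beta_1\le\cdots<\beta$ with $\sup_i(\beta_i+1)=\beta$. Assign distinct real numbers $p(\beta,i)$ to the pairs consisting of a countable ordinal $\beta\ge0$ and an integer $i\ge0$. For $\sigma\in\{0,1\}$, $m\ge0$ and $v\in R$, write

$$[\beta,i,\sigma,m,v]=\big(p(\beta,i),\,p(\beta,i)^2,\,\sigma,\,m,\,v\big)\in R^5.$$

Consider the following pairs $x\to y$:

$$\begin{aligned}
[0,i,\sigma,0,v]&\to[0,i,0,0,0],\\
[\beta,i,0,m,v]&\to[\beta,i+1,0,m,v],&&\beta\ge1,\\
[\beta,i,1,m,v]&\to[\beta_i,0,0,m',v'],&&\beta\ge1,\quad m'\ge\max(0,\,im-v),\quad v'\in R.
\end{aligned}$$

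Let $c$ be $0$ on their convex hull and $\infty$ elsewhere. The disturbance adds $0$ or $1$ to the third coordinate, and $\alpha=1$.

No point $(p,p^2,\sigma)$ is a convex combination of other points of that form. For fixed $(\beta,i,\sigma)$, the listed pairs form a convex set. So from a state $[\beta,i,\sigma,m,v]$ the moves of finite cost are exactly those listed. From such a state with $m=0$ and $v\ge0$, the controller can preserve these two conditions forever, so $J^*=0$ there.

We show by induction on $\beta$ that

$$J^*[\beta,i,0,m,v]=\infty\quad\text{if }m>0. \tag{16}$$

For $\beta=0$ no move is available. For $\beta\ge1$, the induction hypothesis gives $J^*[\beta,j,1,m,v]=\infty$ whenever $jm>v$. Such a state is reached with positive probability through forced moves, which proves (16).

Next we show by induction on $\xi$ that, for $\beta\ge1$,

$$J^\xi[\beta,i,\sigma,m,v]=0\quad\text{if }jm\le v\text{ for every }j\text{ with }\beta_j<\xi. \tag{17}$$

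The cases $\xi=0$ and $\xi$ a limit ordinal are immediate. Suppose the condition in (17) holds for $\xi+1$.

- If $\sigma=0$, both successors satisfy the condition for $\xi$.
- If $\sigma=1$ and $\beta_i\le\xi$, then $im\le v$, and we choose $m'=v'=0$.
- If $\sigma=1$ and $\beta_i>\xi$, only finitely many terms of the sequence attached to $\beta_i$ are less than $\xi$. Take any admissible $m'$. For large $v'$, both successors satisfy the condition for $\xi$.

This proves (17). Given a countable $\xi$, take $\beta=\xi+1$ and $v$ large. At the state $[\beta,0,0,1,v]$ we have $J^\xi=0$ by (17) and $J^*=\infty$ by (16). Q.E.D.

The same proof applies to the minimax criterion. One case not addressed by Proposition 1 is that of unbounded disturbances when $J^\omega$ takes infinite values or fails the moment condition.

## REFERENCES

[1] D. P. Bertsekas, *Monotone mappings with application in dynamic programming*, SIAM J. Control Optim., 15 (1977), pp. 438–464.

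[2] D. P. Bertsekas, *Infinite time reachability of state space regions by using feedback control*, IEEE Trans. Automatic Control, AC-17 (1972), pp. 604–613.

[3] D. P. Bertsekas, *Value and policy iteration in optimal control and adaptive dynamic programming*, arXiv:1507.01026, 2015.

[4] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83 (1981), pp. 495–530.

[5] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu and J. Daafouz, *Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees*, arXiv:2606.23229, 2026.

[6] R. C. Grinold, *Convex infinite horizon programs*, Math. Programming, 25 (1983), pp. 64–82.

[7] Y. Li and D. P. Bertsekas, *Semilinear dynamic programming: analysis, algorithms, and certainty equivalence properties*, arXiv:2501.04668, 2025.

[8] A. Maitra and W. Sudderth, *The optimal reward operator in negative dynamic programming*, Math. Oper. Res., 17 (1992), pp. 921–931.

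[9] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, N.J., 1970.

[10] M. Schäl, *Conditions for optimality in dynamic programming and for the limit of n-stage optimal policies to be optimal*, Z. Wahrscheinlichkeitstheorie verw. Gebiete, 32 (1975), pp. 179–196.

[11] R. E. Strauch, *Negative dynamic programming*, Ann. Math. Statist., 37 (1966), pp. 871–890.

[12] H. Yu, *On convergence of value iteration for a class of total cost Markov decision processes*, arXiv:1411.1459, 2014.

[13] H. Yu and D. P. Bertsekas, *A mixed value and policy iteration method for stochastic control with universally measurable policies*, arXiv:1308.3814, 2013.
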